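# A Short Proof of the Planning Horizon Bound for Markov Decision Processes with Real-Valued Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans against a deadline with random action durations may complete arbitrarily many actions, so value iteration has to be cut off at some point. Marecki, Koenig and Tambe proved an explicit bound on the number of iterations that guarantees a given error, for finite Markov decision processes (MDPs) with nonnegative rewards and exponential action durations of a common rate. We prove their theorem, with the same constant, from one observation: an action that takes longer than the entire time budget cannot be completed. The proof sums one geometric series and needs neither the distribution of the total elapsed time nor a contraction argument. For the same MDPs, we also give a short derivation of their closed form for the value functions.

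## 1 Introduction

A planetary rover has limited time and cannot predict how long each of its actions will take. Marecki *et al.* [2007] introduced the CPH algorithm for such planning problems. It approximates the problem by an MDP whose action durations all have the same exponential distribution, and then runs value iteration in closed form. Its quality guarantee rests on their Theorem 1, which says how many iterations suffice. Their proof expresses the probability of completing $k$ actions as a Poisson tail, proves that the ratios of consecutive tails decrease, and deduces a geometric bound. Poisson tails are also the usual means of bounding truncation errors in uniformized continuous-time MDPs [Baier *et al.*, 2005; Hahn *et al.*, 2015]. The other standard approach treats the Bellman update as a contraction [Blackwell, 1965; Denardo, 1967]. Successive approximation for finite-horizon semi-Markov decision processes was studied by Mamer [1986], and geometric error estimates have been used for semi-Markov stopping problems [Chen *et al.*, 2021a; 2021b].

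We show that the theorem needs neither Poisson tails nor contractions. It is enough to compare each action duration separately with the whole time budget, and this comparison gives exactly the published constant. The ingredients are classical. The comparison is the inequality $F^{*k}(t)\le F(t)^k$ of renewal theory. The use of a stopping probability as a discount factor goes back at least to Shapley [1953], and cutting off a geometric tail of rewards is standard for discounted MDPs [Puterman, 1994]. Our contribution is the observation that these ingredients already yield the full theorem.

## 2 The Planning Problem

We use the model to which Theorem 1 of [Marecki *et al.*, 2007] applies. There is a finite set $S$ of states, and each state $s$ has a finite set $A(s)$ of actions. The time-to-deadline $t$ lies in $[0,\Delta]$, where $\Delta>0$. Each action has a duration $u$ that is drawn, independently of the past, from the density $p(u)=\lambda e^{-\lambda u}$, where $\lambda>0$.

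Suppose that the agent executes $a\in A(s)$ with time-to-deadline $t$. If $u<t$, we call the action *completed*. The agent then moves to $s'$ with probability $P(s'|s,a)$, collects the reward $R(s,a,s')\ge 0$, and continues with time-to-deadline $t-u$. If $u\ge t$, or if no action is available, execution ends without further reward. We write $R_{max}$ for the largest reward and assume $R_{max}>0$, since all values are zero otherwise.

A policy $\pi$ is a measurable rule for choosing actions. It may be randomized and may depend on the whole history. Let $r_k$ be the reward for the $k$th action, with $r_k=0$ if fewer than $k$ actions are completed. The optimal value is

$$V^*(s)(t):=\sup_\pi \mathbb E^\pi_{s,t}\,[r_1+r_2+\cdots].$$

## 3 General Approach

Value iteration starts from $V^0:=0$ and computes

$$V^{n+1}(s)(t):=\max_{a\in A(s)}\sum_{s'\in S}P(s'|s,a)\int_0^t p(u)\big(R(s,a,s')+V^n(s')(t-u)\big)\,du, \tag{1}$$

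where an empty maximum is zero. As usual, $V^n$ is the optimal value of the first $n$ actions:

$$V^n(s)(t)=\max_\pi \mathbb E^\pi_{s,t}\,[r_1+\cdots+r_n]. \tag{2}$$

The original proof takes this textbook fact for granted. For completeness, we recall the induction, whose case $n=0$ is trivial. Given that the first action is completed with duration $u$ and outcome $s'$, the rest of any policy is a policy starting from $(s',t-u)$. Its next $n$ actions thus earn at most $V^n(s')(t-u)$ in expectation. Adding the first reward and averaging gives at most the right side of (1). Equality holds if the agent takes the first maximizing action in a fixed ordering and then follows the policy already constructed for $n$. This rule is measurable because it compares finitely many measurable functions of $t$.

We proceed in two independent parts. First, we use (2) to prove the planning horizon bound. Second, we use (1) to derive the closed form of the value functions, which is the other mathematical result behind CPH.

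## 4 CPH: Planning Horizon

The following is Theorem 1 of [Marecki *et al.*, 2007]. As in that paper, it concerns the error caused by stopping value iteration.

**Theorem 1.** *In the planning problem of Section 2, let $\epsilon>0$ and let $n\ge0$ be an integer with*

$$n\ \ge\ \log_{\frac{e^{\lambda\Delta}-1}{e^{\lambda\Delta}}}\frac{\epsilon}{R_{max}(e^{\lambda\Delta}-1)}.$$

*Then $|V^*(s)(t)-V^n(s)(t)|\le\epsilon$ for all $s\in S$ and $0\le t\le\Delta$.*

*Proof.* An action can be completed only if its duration is less than $\Delta$. Whatever has happened before, such a duration has probability $q:=1-e^{-\lambda\Delta}$. Hence every policy completes its first $k$ actions with probability at most $q^k$, and so $0\le\mathbb E^\pi_{s,t}[r_k]\le R_{max}\,q^k$. By (2), the objectives maximized by $V^*$ and $V^n$ differ only in the rewards $r_k$ with $k>n$. Therefore

$$0\ \le\ V^*(s)(t)-V^n(s)(t)\ \le\ R_{max}\sum_{k>n}q^k\ =\ R_{max}(e^{\lambda\Delta}-1)\,q^n\ \le\ \epsilon. \tag{3}$$

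The equality holds because $q/(1-q)=e^{\lambda\Delta}-1$. The last inequality is the assumption on $n$, since the base of the logarithm is $q<1$. □

## 5 CPH: Value Functions

Let $G_n$ be the vector space of functions $c-e^{-\lambda t}Q(\lambda t)$, where $c$ is a constant and $Q$ is a polynomial of degree less than $n$ (so $Q=0$ if $n=0$). Marecki *et al.* call these gamma functions. A function is *piecewise $G_n$* if $[0,\Delta]$ can be cut into finitely many closed intervals, on each of which it agrees with a member of $G_n$.

**Proposition 1** [Marecki *et al.*, 2007]. *In the planning problem of Section 2, every $V^n(s)$ is piecewise $G_n$.*

*Proof.* We use induction on $n$, starting from $V^0=0$. Each integral $g(t)$ in (1) satisfies

$$e^{\lambda t}g(t)=\int_0^t\lambda e^{\lambda x}f(x)\,dx,$$

where $f=R(s,a,s')+V^n(s')$ is piecewise $G_n$. On a piece where $f(x)=c-e^{-\lambda x}Q(\lambda x)$, the integrand is $\lambda ce^{\lambda x}-\lambda Q(\lambda x)$. For $t$ in that piece, the integral is therefore $ce^{\lambda t}-\widetilde Q(\lambda t)$ for some antiderivative $\widetilde Q$ of $Q$. Thus $g$ is piecewise $G_{n+1}$.

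On a common refinement of the pieces, each sum in (1) agrees with a member of $G_{n+1}$. Two distinct members of $G_{n+1}$ meet only finitely often in $[0,\Delta]$, because they are analytic on $\mathbb R$. After cutting at these points as well, a single action attains the maximum throughout each piece. □

The proof also gives the update rule of CPH, which stores a piece as the vector $[c_1,\dots,c_{n+1}]$ with $c=c_1$ and $Q(x)=\sum_{j=0}^{n-1}c_{j+2}\,x^j/j!$. Taking an antiderivative turns this vector into $[c_1,d,c_2,\dots,c_{n+1}]$. The integration constants $d$ are determined from left to right by $g(0)=0$ and the continuity of $g$. This replaces Lemma 1, Equation (2) and the induction in Figure 4 of the original paper.

## 6 Comparison

We know of no published proof of Theorem 1 other than the original one. We compare our proof with that one and with the proof obtained from general contraction theory.

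**The original proof:** It also starts from (2) and ends with a geometric series. In between, it computes the $k$-fold convolution of $p$ and integrates it to obtain $e^{-\lambda\Delta}b_k$, where $b_k=\sum_{j\ge k}(\lambda\Delta)^j/j!$. It then proves that $b_{k+1}/b_k$ decreases and chains the resulting inequalities. The outcome of these four steps is $e^{-\lambda\Delta}b_k\le q^k$. In terms of the durations $u_1,u_2,\dots$, this says

$$\Pr(u_1+\cdots+u_k<\Delta)\ \le\ \Pr(u_1<\Delta,\ \dots,\ u_k<\Delta).$$

The first event is contained in the second, so all four steps can be dropped.

**The contraction proof:** One can also show that the update (1) contracts the supremum norm by the factor $q$, check that $\|V^1-V^0\|\le qR_{max}$, and sum the successive differences. This gives the constant in (3) for the distance from $V^n$ to the limit of the iteration. One must still identify that limit with the optimal expected reward, for example by (2) and a passage to the limit. Our proof needs no operator estimate and no separate identification. The finiteness of $V^*$ and the convergence of value iteration both follow from (3).

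**Tightness:** Our proof does not use the shape of the exponential distribution. Suppose that the durations have arbitrary distributions, depending on the state and action, each of which is below $\Delta$ with probability at most $q<1$. The same argument bounds the gap between $V^*$ and the optimal $n$-action value by $R_{max}\,q^{n+1}/(1-q)$.

In this larger class the bound cannot be improved. Take one state and one action with reward $R_{max}$, whose duration is $\delta\in(0,\Delta)$ with probability $q$ and $\Delta$ otherwise. The gap at $t=\Delta$ is $R_{max}\sum_{n<k<\Delta/\delta}q^k$, which tends to the bound as $\delta\to0$.

For exponential durations and large $\lambda\Delta$, far fewer iterations suffice. Theorem 2 in the appendix shows that the error is at most $\epsilon$ once

$$n\ \ge\ \frac{\lambda\Delta+\ln(R_{max}/\epsilon)}{\ln 2}.$$

For example, for $\lambda=1.45$, $\Delta=4$, $R_{max}=6$ and $\epsilon=0.13$, Theorem 1 asks for 3176 iterations and Theorem 2 for 14. This agrees with the observation of Marecki *et al.* that CPH converges much sooner than their bound predicts.

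## 7 Conclusions

The planning horizon bound for CPH holds because every action has probability at least $e^{-\lambda\Delta}$ of ending the execution. This fact and one geometric series prove the theorem with its original assumptions and constant. The closed form of the value functions reduces to integrating a polynomial. Like the original theorem, our analysis does not cover the errors from fitting phase-type distributions or from locating breakpoints numerically.

## Appendix

The following bound is not needed for Theorem 1. It uses the exponential moment method of Chernoff [1952] to obtain a planning horizon that is linear in $\lambda\Delta$. It is weaker than (3) when $\lambda\Delta\le\ln2$. The sum of Poisson tails that occurs midway through the original proof is tighter than both bounds, but less explicit.

**Theorem 2.** *In the planning problem of Section 2, for all $n\ge0$, $s\in S$ and $0\le t\le\Delta$,*

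$$0\le V^*(s)(t)-V^n(s)(t)\le R_{max}\,e^{\lambda\Delta}\,2^{-n}.$$

*Proof.* All actions have the same duration distribution, so we may draw independent durations $u_1,u_2,\dots$ in advance. Since $\mathbb E[e^{-\lambda u_i}]=1/2$, every policy completes its first $k$ actions with probability at most

$$\Pr(u_1+\cdots+u_k<\Delta)\ \le\ \mathbb E\big[e^{\lambda(\Delta-u_1-\cdots-u_k)}\big]\ =\ e^{\lambda\Delta}\,2^{-k}.$$

Multiplying by $R_{max}$ and summing over $k>n$, as in (3), gives the claim. □
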